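# Sparse monotone equations: polylogarithmically many evaluations for one-variable nonlinear terms, polynomially many for two-variable terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many function evaluations are needed to solve a large monotone Lipschitz system F(x) = 0 with a known sparsity pattern. Suppose that each component of F is a sum of functions of single variables, and that the pattern has a bounded number of entries in each row and column. We give a derivative-free method that finds a point with ‖F(x)‖ ≤ ε in O(log³(2nLR/ε)) evaluations, where L is the Lipschitz constant and R bounds the distance to a solution. Only F itself has to be monotone, and no differentiability is required. We then prove that the result fails for nonlinear terms in two variables, even on disjoint pairs and with six entries per row and column. With LR/ε polynomial in n, deterministic methods need Ω(n^{1/7}/log² n) evaluations and randomized methods need n^{1/50}. All bounds count evaluations of F, not arithmetic operations.

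**Keywords:** Monotone equations; Derivative-free method; Sparsity; Evaluation complexity; Lower bound.

**Mathematics Subject Classification** 65H10, 90C25, 90C60.

## 1. Introduction

We consider the system

$$F(x)=0,\tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is available only through its values and is monotone:

$$\langle F(x)-F(y),x-y\rangle\ge 0,\qquad x,y\in\mathbb R^n.\tag{1.2}$$

If the right-hand side can be replaced by $\mu\|x-y\|^2$, we call $F$ $\mu$-strongly monotone.

Many derivative-free methods for (1.1) combine a conjugate gradient direction with the projection step of Solodov and Svaiter [2]. Examples are due to Cheng [3], Li and Li [4], and Dai, Chen and Wen [1]. The last paper, which is our starting point, proves global convergence for monotone Lipschitz maps but gives no bound on the number of evaluations. Its five test problems, one of which is an absolute value equation, share a structure that the theory does not use. They are at most tridiagonal, and every nonlinear term depends on a single variable. We ask how much such structure can help.

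For general maps, two kinds of bounds are known. Anchored extragradient methods need $O(LR/\varepsilon)$ evaluations [5]. Cutting-plane methods depend logarithmically on the accuracy, but their bounds grow at least linearly with $n$ [6]. The standard lower bounds, sequential [7] or parallel [13], use hidden dense directions or a maximum over many coordinates, so they do not apply to a known sparse pattern.

For structured maps, Curtis, Powell and Reid [8] estimate a sparse Jacobian from a few evaluations, and Griewank and Toint [9] update it element by element. The resulting fast convergence is local and requires smoothness. Hochbaum and Shanthikumar [10] use piecewise linear models for separable convex minimization, with bounds that depend on the dimension and on subdeterminants. Dong et al. [11] and Ghadiri et al. [12] minimize a sum of small convex elements with nearly linearly many element calls. These calls are sequential, and every element must be convex.

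We call $F$ *separable* if

$$F(x)=F(0)+\sum_{j=1}^n\Phi_j(x_j),\qquad \Phi_j:\mathbb R\to\mathbb R^n.\tag{1.3}$$

This class contains the maps $Ax+Bg(x)$ with $g$ acting componentwise, and in particular the generalized absolute value maps $Ax+B|x|-b$. We prove two results.

1. Separable monotone Lipschitz systems with a known pattern, having a bounded number of entries per row and column, can be solved with $O(\log^3(2nLR/\varepsilon))$ evaluations (Theorem 3.1). Nonlinear terms may occur off the diagonal. We assume neither symmetry nor a splitting into monotone elements.
2. If nonlinear terms may depend on two variables, then $n^{\Omega(1)}$ evaluations can be necessary, even when $LR/\varepsilon$ is polynomial in $n$ and randomization is allowed (Theorem 4.1).

Thus, over arbitrary patterns of bounded degree, one variable per nonlinear term is exactly the limit of polylogarithmic complexity. To our knowledge, neither result is in the literature.

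Section 2 describes the method and Section 3 analyses it. Section 4 proves the lower bounds.

## 2. Motivation and the algorithm

In Sections 2 and 3 we make the following assumption.

**Assumption (A)**

(i) $F$ is monotone and $L$-Lipschitz, and has a zero within distance $R$ of a given point $x_0$. The numbers $L$ and $R$ are known.

(ii) $F$ is separable. We know which variables may occur in each component, and the variables are divided into $\chi$ groups such that no component involves two variables of one group.

The grouping is that of [8]. One can take $\chi=3$ for a tridiagonal system. If every row and column has at most $r$ entries, greedy colouring gives $\chi\le r(r-1)+1$.

We first normalize the problem. For $0<\varepsilon\le LR$, put

$$\widetilde F(u)=\frac{F(x_0+Ru)+\varepsilon u/2}{2LR},\qquad \mu=\frac{\varepsilon}{4LR}.$$

This map is separable, 1-Lipschitz and $\mu$-strongly monotone. Let $u^*$ be its zero, and let $x_0+R\bar u$ be a zero of $F$ with $\|\bar u\|\le1$. By (1.2), $\langle u^*,u^*-\bar u\rangle\le0$, so $\|u^*\|\le1$. If $\|u-u^*\|\le\mu$, then

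$$\|F(x_0+Ru)\|\le LR\mu+\varepsilon/2\le\varepsilon.$$

The added linear term is known and does not affect the grouping. We therefore write $F$ for $\widetilde F$, and seek a point within distance $\mu$ of its zero $x^*$, where $\|x^*\|\le 1$.

A single finite difference says little about a nonsmooth map. A backtracking search, as in [1], samples $F$ at geometrically spaced step lengths and keeps only the last value. Our method takes geometrically spaced differences in every variable and keeps all of them.

Let $c_0>0$ and $C_0\ge1$ be the absolute constants of Lemma 3.4 below. Let $m$ be the least integer $m\ge2$ with

$$C_0\,n\,m^3\,2^{-m}\mu^{-6}\le\mu^3/4.\tag{2.1}$$

Then $m=\Theta(\log(n/\mu))$. Set

$$\delta=c_0/m,\qquad \tau=2^{-m},\qquad D=3/\mu^3,$$

$$\mathcal T=\{0\}\cup\{\pm\tau e^{i\delta}:\ i=0,1,\dots,\lceil\delta^{-1}\ln(D/\tau)\rceil\}.$$

The grid $\mathcal T$ has $O(m^2)$ points.

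**Algorithm 2.1.**

**Step 0:** Set $x^0=0$, $k=0$ and $K=\lceil14\ln(1/\mu)\rceil$.

**Step 1:** For each $t\in\mathcal T$ and each group, evaluate $F$ at the point obtained from $x^k$ by adding $t$ to the variables of that group. Read off the vectors $\Phi_j(x_j^k+t)-\Phi_j(x_j^k)$.

**Step 2:** Let $\widehat\Phi_j$ be the piecewise linear interpolant of these vectors on $\mathcal T$, with its two outermost pieces extended to infinity. Find $d^k$ such that

$$\|\widehat F(d^k)\|\le\tau,\qquad\text{where }\ \widehat F(d)=F(x^k)+\sum_j\widehat\Phi_j(d_j).\tag{2.2}$$

**Step 3:** Set $x^{k+1}=x^k+d^k/2$ and $k:=k+1$. Stop if $k=K$; otherwise go to Step 1.

**Remark 1.** By Lemma 3.1, $\widehat F$ is strongly monotone and Lipschitz, so Step 2 is well defined. It concerns an explicit piecewise linear system and needs no evaluation of $F$. Its arithmetic cost is not included in our bounds.

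## 3. Global convergence analysis

Let $\mathcal C_j$ be the closed convex hull of the derivatives $\Phi_j'(t)$, taken where they exist. Let $\mathcal J$ be the set of matrices whose $j$th column lies in $\mathcal C_j$ for every $j$.

**Lemma 3.1** *Every $J\in\mathcal J$ satisfies $\|J\|\le1$ and $\langle Jh,h\rangle\ge\mu\|h\|^2$ for all $h$. The model $\widehat F$ is 1-Lipschitz and $\mu$-strongly monotone.*

**Proof.** If each $\Phi_j$ is differentiable at $t_j$, then $F$ is differentiable at $(t_1,\dots,t_n)$, and its Jacobian satisfies both inequalities. The $t_j$ can be chosen independently, and the inequalities define a closed convex set of matrices. Hence they hold on $\mathcal J$.

A difference quotient of $\Phi_j$ is an average of derivatives, so it lies in $\mathcal C_j$. The same is then true for $\widehat\Phi_j$. Thus $\widehat F(u)-\widehat F(v)=J(u-v)$ for some $J\in\mathcal J$. □

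We measure progress by the dual gap function (see [17]),

$$\varphi(x)=\max_y\,\langle F(y),x-y\rangle .$$

**Lemma 3.2** *The maximum is attained, every maximizer satisfies $\|y-x\|\le\|F(x)\|/\mu$, and*

$$\frac{\mu}{4}\|x-x^*\|^2\le\varphi(x)\le\frac{\|F(x)\|^2}{4\mu}.\tag{3.1}$$

**Proof.** The choice $y=(x+x^*)/2$ gives the lower bound. The other claims follow from $\varphi(x)\ge0$ and

$$\langle F(y),x-y\rangle\le\|F(x)\|\,\|x-y\|-\mu\|x-y\|^2.\qquad\square$$

The next lemma replaces any assumption on the individual terms of $F$. It shows that the symmetric part of an averaged Jacobian controls the fluctuations of all its columns. Its first step, an independent choice of signs, is familiar from the matrix cube problem [14].

**Lemma 3.3** *Let $X_j$ be random vectors with values in $\mathcal C_j$. Let $\bar J$ have columns $\bar J_j=\mathbb EX_j$, and put $Q(h)=\langle\bar Jh,h\rangle$. Then, for all $u,v\in\mathbb R^n$,*

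$$\sum_j|u_j|\;\mathbb E|\langle X_j-\bar J_j,v\rangle|\le3\,(Q(u)+Q(v)).\tag{3.2}$$

**Proof.** Let $s_j$ be the sign of $\langle X_j-\bar J_j,v\rangle$, and put $w_j=\frac12\mathbb E[s_j(X_j-\bar J_j)]$. The left-hand side of (3.2) equals $2\sum_j|u_j\langle w_j,v\rangle|$. Moreover,

$$\bar J_j\pm w_j=\mathbb E\big[(1\pm\tfrac12(s_j-\mathbb Es_j))X_j\big]\in\mathcal C_j,$$

because the weights are nonnegative and have mean one. Choosing the sign in each column separately and applying Lemma 3.1, we obtain

$$\sum_j|h_j\langle w_j,h\rangle|\le Q(h)\qquad\text{for all }h.\tag{3.3}$$

Put $a_j=u_j\langle w_j,v\rangle$ and $b_j=v_j\langle w_j,u\rangle$. Applying (3.3) to $u+v$ and $u-v$ gives

$$\sum_j|a_j+b_j|\le\tfrac12\big(Q(u+v)+Q(u-v)\big)=Q(u)+Q(v).$$

Since $a_jb_j=(u_j\langle w_j,u\rangle)(v_j\langle w_j,v\rangle)$, applying (3.3) to $u$ and $v$ gives

$$\sum_j|a_jb_j|^{1/2}\le\tfrac12(Q(u)+Q(v)).$$

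Finally, $|a_j|\le|a_j+b_j|+|a_jb_j|^{1/2}$, and (3.2) follows. □

**Lemma 3.4** *There are absolute constants $c_0>0$ and $C_0\ge1$ with the following property. If $m\ge2$ and $\varphi(x^k)\le1/(4\mu)$, then*

$$\varphi(x^{k+1})\le\max\Big\{\tfrac34\varphi(x^k),\ C_0\,n\,m^3\,2^{-m}\mu^{-6}\Big\}.$$

**Proof.** Translate $x^k$ to the origin, and normalize $\Phi_j(0)=0$. Write $d=d^k$, $\varphi_0=\varphi(0)$ and

$$g=\varphi(d/2)=\langle F(y),d/2-y\rangle,$$

where $y$ is a maximizer. Lemmas 3.1 and 3.2 give, in turn,

$$\|F(0)\|\le\mu^{-1},\quad\|d\|\le2\mu^{-2},\quad\|F(d/2)\|\le2\mu^{-2},\quad\|y\|\le D.$$

We may assume $g>\frac34\varphi_0$. Below, $C$ denotes absolute constants that do not depend on $c_0$, and we require $c_0\le1/800$.

*(a) A lower bound on a disc.* For $(b,c)\in\mathbb R^2$, put

$$z=z(b,c)=bd+cy,\qquad a=1-b-c.$$

Let $\Omega$ be the disc of radius $0.01$ about $(0.12,0.82)$. On $\Omega$ we have $0<b\le0.13$, $0.81\le c\le1$ and $0.3\le a/b\le1$. Define

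$$\alpha=\langle F(z),z\rangle+\varphi_0\ge0,\qquad\beta=\langle F(z),d-z\rangle .$$

Since $az+b(z-d)+c(z-y)=0$, we have

$$b\beta=a(\alpha-\varphi_0)+c\langle F(z),z-y\rangle .$$

Monotonicity and the definition of $\varphi_0$ give

$$\langle F(z),z-y\rangle\ge\langle F(y),z-y\rangle=2bg+(b-a)\langle F(y),y\rangle\ge2bg-(b-a)\varphi_0 .$$

Hence, on $\Omega$,

$$\beta\ge0.3\,\alpha+1.62\,g-\varphi_0\ge(\alpha+g)/4.\tag{3.4}$$

It follows that $|\langle F(z),z\rangle|\le\alpha+\varphi_0\le6\beta$, and therefore

$$|\langle F(z),d\rangle|\le7\beta,\qquad|\langle F(z),y\rangle|\le9\beta .\tag{3.5}$$

We also have the crude bound $\beta\le4D^2$.

*(b) The averaged Jacobian.* Put

$$\psi(b,c)=\max\{0,\ 1-100\,\|(b,c)-(0.12,0.82)\|\}.$$

Let $\mathbb E$ denote expectation for the density $\psi^m/Z$, where $Z=\int\psi^m\ge1/(Cm^2)$.

If $(d_j,y_j)\ne(0,0)$, then $X_j=\Phi_j'(z_j)$ exists for almost every $(b,c)$. Otherwise let $X_j$ be a fixed element of $\mathcal C_j$. Almost everywhere,

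$$\partial_bF(z)=\sum_jd_jX_j,\qquad\partial_cF(z)=\sum_jy_jX_j.$$

Define $\bar J$ and $Q$ as in Lemma 3.3. Integration by parts and (3.5) give

$$Q(d)+Q(y)=\mathbb E\big[\partial_b\langle F(z),d\rangle+\partial_c\langle F(z),y\rangle\big]\le\frac{1600\,m}{Z}\int_\Omega\psi^{m-1}\beta .$$

Since $\psi^{m-1}\le2\psi^m+2^{1-m}$, we obtain

$$Q(d)+Q(y)\le Cm\,\mathbb E\beta+Cm^32^{-m}D^2.\tag{3.6}$$

*(c) The interpolation error.* By monotonicity of $\widehat F$ and (2.2), $\langle\widehat F(z),d-z\rangle\le2D\tau$ on $\Omega$. As $d-z=(1-b)d-cy$, it follows that

$$\beta\le2D\tau+\sum_{v\in\{d,y\}}\sum_j|\langle\Phi_j(z_j)-\widehat\Phi_j(z_j),v\rangle|.\tag{3.7}$$

Here and below, a sum over $\{d,y\}$ has two terms even if $d=y$.

A summand with $|z_j|\le\tau$ is at most $2D\tau$. Otherwise $z_j$ lies in a grid interval $I\subset\{e^rz_j:|r|\le\delta\}$. The error of linear interpolation has the form $\int_I\kappa(t)\Phi_j'(t)\,dt$, where $|\kappa|\le1$ and $\int_I\kappa=0$. We may therefore subtract $\bar J_j$ from $\Phi_j'$, and the summand is at most

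$$e^\delta(|d_j|+|y_j|)\int_{-\delta}^{\delta}H_{j,v}(e^rb,e^rc)\,dr,\qquad H_{j,v}=|\langle X_j-\bar J_j,v\rangle|\le2D.\tag{3.8}$$

For $|r|\le\delta$ we have

$$\psi(e^{-r}b,e^{-r}c)\le\psi(b,c)+200\delta\le\psi(b,c)+\frac1{4m}.$$

Distinguishing the cases $\psi\ge1/4$ and $\psi<1/4$, we see that the $m$th power of the left-hand side is at most $e\,\psi(b,c)^m+2^{-m}$. The left-hand side is supported in a fixed bounded set. A change of variables thus gives

$$\mathbb EH_{j,v}(e^rb,e^rc)\le C\,\mathbb EH_{j,v}+Cm^22^{-m}D.$$

We take expectations in (3.7), insert (3.8), and apply Lemma 3.3 with $u,v\in\{d,y\}$. This yields

$$\mathbb E\beta\le C\delta\,(Q(d)+Q(y))+Cn\,m^22^{-m}D^2.\tag{3.9}$$

*(d) Conclusion.* By (3.6), (3.9) and $\delta m=c_0$,

$$\mathbb E\beta\le Cc_0\,\mathbb E\beta+Cn\,m^32^{-m}D^2.$$

Fix $c_0$ so that $Cc_0\le1/2$. Since $g\le4\,\mathbb E\beta$ by (3.4), and $D^2=9\mu^{-6}$, the lemma follows. □

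**Theorem 3.1** *Let Assumption (A) hold and let $0<\varepsilon\le LR$. Algorithm 2.1, applied to the normalized problem, yields a point at which the original map satisfies $\|F(x)\|\le\varepsilon$. It uses*

$$O\big(\chi\log^3(2nLR/\varepsilon)\big)$$

*evaluations, which can be made in $O(\log(2LR/\varepsilon))$ parallel batches.*

**Proof.** By (3.1), $\varphi(x^0)\le1/(4\mu)$. Lemma 3.4, (2.1) and induction give

$$\varphi(x^k)\le\max\{(3/4)^k/(4\mu),\ \mu^3/4\}.$$

Hence $\varphi(x^K)\le\mu^3/4$, and (3.1) gives $\|x^K-x^*\|\le\mu$, as required in Section 2. Each of the $K$ iterations makes $O(\chi m^2)$ evaluations, at points that are known when the iteration starts. □

## 4. A lower bound for two-variable nonlinear terms

We construct a system whose solution encodes a path in a layered graph. The next arc at each vertex is decided by a vote among many hidden numbers. Each two-variable term stores votes for many vertices, but one evaluation reveals at most one of them.

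The two-variable term is based on the homogenization of Andersen and Ye [15]. The path argument is a form of pointer chasing [16], and the randomized part uses narrow majorities, as in the gap Hamming problem [18]. The notation of this section is independent of that of Section 3.

Let $k\le q$ be powers of two with $k\ge2$. Fix a subset $P$ of the field $\mathbb F_q$ with $k$ elements. Put $\delta=1/(8k)$, and let $\theta_a$, $a\in P$, enumerate the numbers $-\frac12+\frac ik$, $0\le i<k$.

Given $\eta\in\{-1,0,1\}^P$, define a continuous function $g$ on $[-1,1]$ as follows:

- $g(\theta)=\theta_a-\delta\eta_a$ if $|\theta-\theta_a|\le\delta$;
- $g(\theta)=\theta$ if $|\theta-\theta_a|\ge3\delta$ for all $a$;
- $g$ is affine on each remaining interval.

Then $|g|\le1$ and $0\le g'\le2$. Let $\Pi$ be the projection onto the cone $\{(u,r):r\le-|u|\}$. Define $G_\eta(0,0)=0$ and

$$G_\eta(u,r)=g\Big(\frac{u}{\max\{|u|,|r|\}}\Big)\,(r,-u)+4\,\Pi(u,r).\tag{4.1}$$

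**Lemma 4.1** *The map $G_\eta$ is monotone and 9-Lipschitz. Its value at $(u,r)$ depends on at most one entry of $\eta$, whose index is determined by $(u,r)$.*

**Proof.** The last claim holds because the intervals $[\theta_a-3\delta,\theta_a+3\delta]$ are disjoint.

The first term of (4.1) is continuous and piecewise smooth, and its Jacobian has norm at most 5. Where $|u|>|r|$, this term is linear and skew. Where $|u|<|r|$, the quadratic form of its Jacobian in a direction $(u',r')$ is

$$\operatorname{sign}(r)\,g'\cdot(ru'-ur')^2/r^2 .$$

This is nonnegative for $r>|u|$. For $r<-|u|$ it is at least $-4(u'^2+r'^2)$, and there $\Pi$ is the identity. Since $\Pi$ is monotone and 1-Lipschitz, the lemma follows. □

**The graph.** Let $\Sigma=\mathbb F_q\times P$ and $h=\log_2(qk)$, and identify $\Sigma$ with $\{\pm1\}^h$ in any way. The vertices are the pairs $(j,\sigma)$ with $0\le j\le\ell$ and $\sigma\in\Sigma$. For $j<\ell$ and $s=\pm1$, the arc $(j,\sigma,s)$ leads from $(j,\sigma)$ to layer $j+1$ by overwriting coordinate $1+(j\bmod h)$ of $\sigma$ with $s$. A *full path* runs from a fixed source in layer 0 to layer $\ell$.

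**The elements.** For $j<\ell$ there is an element $e=(j,i,t)$ for every $i,t\in\mathbb F_q$. The vertex $(j,(c,a))$ and its two outgoing arcs are *incident* to the $q$ elements $(j,i,c+ia)$, $i\in\mathbb F_q$. Two distinct vertices share at most one element, and each element is incident to exactly one vertex for each $a\in P$.

Each element $e$ has a hidden vector $\eta^e$, and we write $G_e=G_{\eta^e}$. We regard $\eta^e_a$ as a *vote* of the corresponding vertex, so that each vertex before layer $\ell$ has $q$ votes. A full path is *certified* if, for each of its arcs $(j,\sigma,s)$,

$$s\cdot(\text{sum of the votes of }(j,\sigma))\ge2\ell/\delta^2=128\,\ell k^2.\tag{4.2}$$

Each arc $\alpha=(j,(c,a),s)$ has a variable $z_\alpha$ and a vector $v_\alpha=(\theta_a+s\delta,1)$. The input of an element is

$$\xi_e=\sum_{\alpha\text{ incident to }e}z_\alpha v_\alpha\in\mathbb R^2.\tag{4.3}$$

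**Lemma 4.2** *The sums (4.3) can be computed by a linear circuit of size $O(\ell q^2\log q)$ and depth $O(\log q)$. Each gate combines at most two values with coefficients in $[-1,1]$, and each value is used at most twice.*

**Proof.** Fix a layer and one of the two components. After combining the two arcs at each vertex, we must compute $Y(i,t)=\sum_aV(t+ia,a)$ from an array $V$ on $\mathbb F_q^2$ that vanishes for $a\notin P$. Put $\omega(x)=(-1)^{\operatorname{Tr}x}$ and

$$\widehat V(p,p')=\sum_{c,a}V(c,a)\,\omega(pc+p'a).$$

Orthogonality of characters gives

$$Y(i,t)=q^{-1}\sum_p\omega(pt)\,\widehat V(p,pi).$$

These formulas require $3q$ Walsh–Hadamard transforms of length $q$. Each has the usual butterfly circuit of size $q\log_2q$ and depth $\log_2q$. Only $\widehat V(0,0)$ enters more than one of the last $q$ transforms, and we copy it through a binary tree. □

**The system.** Let $\xi$ consist of the arc variables $z$ and one variable for each gate. In particular, it contains the disjoint output pairs $\xi_e$. Let $C\xi=b$ consist of two kinds of equations:

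- each gate variable, minus the combination defining it, is zero;
- at each vertex before layer $\ell$, outflow minus inflow is 1 at the source and 0 elsewhere.

Define a skew matrix $S$ on the arcs by

$$(Sz)_{(j,(c,a),-s)}=2s\,\delta q\,\theta_a\,z_{(j,(c,a),s)}.$$

Let $W(\xi)$ equal $Sz$ in the arc coordinates, $G_e(\xi_e)$ in the output coordinates, and zero elsewhere. Let $N(\xi)$ equal $z_\alpha-\min\{1,\max\{0,z_\alpha\}\}$ in the arc coordinates and zero elsewhere. For $x=(\xi,\lambda)\in\mathbb R^n$, put

$$F^0(x)=\begin{pmatrix}C^T\lambda+W(\xi)\\ b-C\xi\end{pmatrix},\qquad F(x)=F^0(x)+\frac1\mu\begin{pmatrix}N(\xi)\\0\end{pmatrix}+\mu x.\tag{4.4}$$

Here $\ell q^2\le n=O(\ell q^2\log q)$ and $\mu=n^{-C_1}$, where $C_1$ is a large absolute constant.

For every choice of votes, $F^0$ is monotone, and $F$ is $\mu$-strongly monotone and $n^{O(1)}$-Lipschitz, with $\|F(0)\|=1$. The pattern of $F$ has at most six entries in each row and column. By Lemma 4.1, *one evaluation reads at most $q^2$ votes in each layer, at positions determined by the evaluation point.*

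**Lemma 4.3** *Let $z^*$ be the indicator vector of a certified full path. If $C_1$ is large enough, then $\|F(x)\|\le\mu$ implies $\|z-z^*\|_1<1/2$.*

**Proof.** Extend $z^*$ through the circuit to $\xi^*$, so that $C\xi^*=b$. Put

$$f^0_\alpha=(Sz^*)_\alpha+\sum_{e\text{ incident to }\alpha}\langle v_\alpha,G_e(\xi_e^*)\rangle .$$

An element not incident to the path has input and value zero. An element incident to the path arc $(j,(c,a),s)$ has input $(\theta_a+s\delta,1)$, and (4.1) gives

$$\langle(\theta,1),G_e(\xi^*_e)\rangle=(\theta_a-\delta\eta^e_a)(\theta-\theta_a-s\delta).$$

There are three cases.

- On a path arc, $f_\alpha^0=0$.
- On the other arc leaving a path vertex, the terms containing $\theta_a$ cancel against $Sz^*$. Thus $f^0_\alpha=2\delta^2s\sum_e\eta^e_a\ge4\ell$ by (4.2).
- Every remaining arc shares at most one element with the path, so $|f^0_\alpha|\le1$.

Give a vertex in layer $j$ the potential $\pi=-(\ell-j)$ if it is on the path, and $\pi=2(\ell-j)$ otherwise. Put

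$$f_\alpha=f^0_\alpha+\pi(\text{tail of }\alpha)-\pi(\text{head of }\alpha).$$

The three cases show that $f_\alpha=-1$ on the path and $f_\alpha\ge1$ on all other arcs.

Use the potentials as multipliers of the flow equations. Choose the gate multipliers by back substitution, so that $C^T\lambda^*+W(\xi^*)$ vanishes in all gate coordinates. By (4.3), its arc coordinates are then $f$. Thus, for $x^*=(\xi^*,\lambda^*)$, the vector $F^0(x^*)$ equals $f$ in the arc coordinates and zero elsewhere. By Lemma 4.2, $\|x^*\|$ and $\|f\|$ are $n^{O(1)}$, with an exponent independent of $C_1$.

Let $t_\alpha$ be the distance from $z_\alpha$ to $[0,1]$. The signs of $f$ give

$$f_\alpha(z_\alpha-z^*_\alpha)\ge|z_\alpha-z^*_\alpha|-(1+|f_\alpha|)\,t_\alpha .$$

Using the monotonicity of $F^0$, we obtain

$$\begin{aligned}\langle F(x),x-x^*\rangle&\ge\langle f,z-z^*\rangle+\mu^{-1}\sum_\alpha t_\alpha^2+\mu\langle x,x-x^*\rangle\\&\ge\|z-z^*\|_1-\frac\mu4\sum_\alpha(1+|f_\alpha|)^2+\frac\mu2\|x-x^*\|^2-\frac\mu2\|x^*\|^2.\end{aligned}$$

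The left-hand side is at most $\frac\mu2+\frac\mu2\|x-x^*\|^2$. Hence $\|z-z^*\|_1\le\mu\,n^{O(1)}<1/2$. □

In the next theorem, the algorithm knows the family and may use unlimited arithmetic and storage.

**Theorem 4.1** *There is an absolute constant $C_2$ with the following property. For each of (a) and (b), and for infinitely many $n$, there is a family of maps $F(x)=Ax+G(x)$ on $\mathbb R^n$ such that:*

- *$A$ is fixed, and $G$ is block diagonal with fixed blocks of size at most two;*
- *the common pattern has at most six entries in each row and column;*
- *each $F$ is $n^{-C_2}$-strongly monotone and $n^{C_2}$-Lipschitz, with $\|F(0)\|=1$.*

*Call an output $x$ successful if $\|F(x)\|\le n^{-C_2}$.*

*(a) A deterministic algorithm that succeeds on every member needs at least $n^{1/7}/(C_2\log^2n)$ evaluations on some member.*

*(b) A randomized algorithm that makes at most $n^{1/50}$ evaluations succeeds with probability less than $1/10$ on some member.*

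**Proof.** The maps (4.4) have the listed properties. In both parts we consider $T$ evaluations and take $\ell=(T+1)h$, so that the graph consists of $T+1$ blocks of $h$ steps. Within a block, every initial vertex is joined to every final vertex by exactly one path. If the two ends are independent and uniform, then the vertex of this path in each layer is uniform.

*(a)* For a large power of two $k$, take $q=k^3$ and $T=\lfloor k/(512h)\rfloor$. Then $\ell\le k/256$, so $q/2\ge128\,\ell k^2$.

Call a vertex *spent* if more than $q/2$ of its votes have been read. During $T$ evaluations, the fraction of spent vertices in a layer is at most $2T/k\le1/(16h)$. Call a path through a block *free* if none of its arcs has a spent tail. At most $1/16$ of the paths through a block are not free. Call an initial vertex *good* if it has free paths to at least $3/4$ of the final vertices. By Markov's inequality, at least $3/4$ of the initial vertices of each block are good at all times.

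An adversary maintains the following situation after $t$ evaluations. A path from the source to layer $th$ has been fixed, it satisfies (4.2), and it ends at a good vertex. In layers $j\ge th$, the votes already read are zero and the others are unassigned. This holds for $t=0$.

The next evaluation point determines which vertices will be spent after it is answered. The adversary extends the path through one block, along a currently free path, to a vertex that will then be good. This is possible because two sets of density at least $3/4$ intersect. At the tail of each new arc, it sets all previously unread votes equal to the sign of that arc. There are at least $q/2$ of them, so (4.2) holds. Any other unassigned vote read by this evaluation is set to zero.

After $T$ evaluations, the last block still has two different free continuations. Each can be certified by an assignment consistent with all the answers. By Lemma 4.3, no output is successful for both. Since $n=O(k^7\log k)$ and $T=\Omega(k/\log k)$, part (a) follows.

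*(b)* For a large power of two $B$, take

$$k=B^5,\qquad q=B^{24},\qquad T=\lfloor B/(200h)\rfloor-1.$$

Then $\ell\le B/200$ and $128\,\ell k^2\le B^{11}$. Let the votes be independent uniform signs. By averaging, it suffices to bound the success probability of a deterministic algorithm.

We generate the votes as follows. Each vertex has a list of $q$ independent signs. They are assigned to its votes in the order in which these are first read, and the rest are assigned in a fixed order at the end. Call the first $B^{21}-1$ signs the *prefix* and the others the *suffix*. The suffix has odd length. Let $\gamma$ be the full path that follows the sign of the suffix sum at every vertex.

These signs are independent of the prefixes and of the absolute values of the suffix sums. By Chebyshev's inequality, a prefix sum exceeds $B^{11}$ in absolute value with probability at most $1/B$. A sum of $r$ independent signs takes any given value with probability at most $r^{-1/2}$. Hence a suffix sum is smaller than $2B^{11}$ in absolute value with probability at most $5/B$. Therefore

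$$\mathbb P(\gamma\text{ is not certified})\le6\ell/B\le0.03.\tag{4.5}$$

Call a vertex *exposed* once part of its suffix has been read. At most $Tq^2/B^{21}=TB^{27}$ vertices in each layer are ever exposed, whereas $|\Sigma|=B^{29}$. Let $E_t$ be the event that, after $t$ evaluations, no vertex of $\gamma$ in a layer $j\ge th$ is exposed.

Condition on all prefixes, on all lists in layers $j<th$, and on the lists of the vertices exposed by the first $t$ evaluations. This information determines $\gamma$ up to layer $th$. It also determines the next evaluation point, and hence the vertices that will be newly exposed. The remaining suffix signs are still independent and uniform.

Continue from layer $th$ along an auxiliary path that uses the suffix sign at unexposed vertices and a fresh random sign at exposed ones. This path agrees with $\gamma$ on $E_t$. Conditionally, its vertex in each layer $j\ge(t+1)h$ is uniform. Consequently,

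$$\mathbb P(E_t\setminus E_{t+1})\le|\Sigma|^{-1}\,\mathbb E[\text{number of vertices first exposed by evaluation }t+1].$$

Since $E_0$ always holds, summation shows that $E_T$ fails with probability at most $\ell T/B^2\le200^{-2}$.

For $t=T$, the same conditioning determines the output, while the auxiliary path has $2^h$ equally likely continuations. So the probability that $E_T$ holds and the output rounds to the indicator vector of $\gamma$ is at most $2^{-h}$. By (4.5) and Lemma 4.3, the success probability is at most

$$0.03+200^{-2}+2^{-h}<1/10.$$

Finally, $n=O(B^{49}\log B)$ and $T=\Omega(B/\log B)$, so $T\ge n^{1/50}$ for large $B$. □

**Remark 2.** These maps satisfy Assumption (A)(i) with $x_0=0$ and $L=R=n^{C_2}$, and their pattern admits $\chi\le31$. For separable maps with the same pattern, constants and accuracy, Theorem 3.1 requires only $O(\log^3n)$ evaluations.

## 5. Conclusions

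For monotone Lipschitz equations with a known pattern of bounded degree, we have shown that one-variable nonlinear terms allow polylogarithmic evaluation complexity. This holds without differentiability, symmetry or monotonicity of the individual terms. Two-variable terms can force polynomially many evaluations, even for randomized methods.

We do not claim that the power of the logarithm or the exponents $1/7$ and $1/50$ are optimal. The method stores more than a conjugate gradient method and solves an explicit model at each iteration. It is therefore intended for expensive evaluations, and we have not tested it numerically. The hard systems have unbounded bandwidth, and our results do not settle the complexity of general nonseparable monotone systems of fixed bandwidth.
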